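# A Short Regret Analysis of CMOSS for Stochastic Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic combinatorial semi-bandit, a player chooses $k$ of $m$ arms in each of $T$ rounds and observes their rewards. Ye, Wang, Liu and Li proved that their algorithm CMOSS has regret $O((\log k)\sqrt{kmT})$ when $k\le m/2$ and $O((m-k)\sqrt{\log k\log(m-k)\,T})$ when $k>m/2$. Their proof classifies and reorders the suboptimal actions. We give a short, self-contained proof that counts the index errors larger than $x$ and integrates over $x$. One calculation covers both ranges of $k$ and every value of the confidence parameter. With the original parameters it gives both bounds with constant $24$. With a smaller parameter it gives $O(\sqrt{kmT})$ and $O\big((m-k)\sqrt{T\log\frac{m}{m-k}}\big)$. The argument also recovers the guarantee for cascading feedback.

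## 1 Introduction

The stochastic multi-armed bandit (MAB) asks a player to choose repeatedly among $m$ arms with unknown reward distributions. Over $T$ rounds, the upper confidence bound (UCB) algorithm has worst-case regret $O(\sqrt{mT\log T})$ [2]. The MOSS algorithm of Audibert and Bubeck [1] uses a smaller confidence radius and attains the optimal order $\sqrt{mT}$.

In the combinatorial version (CMAB), an action contains up to $k$ arms. Here the combinatorial UCB algorithm, CUCB, has regret $O(\sqrt{kmT\log T})$ [4, 7]. Ye, Wang, Liu and Li [13] introduced the combinatorial version of MOSS, called CMOSS, and proved bounds with no factor $\log T$.

Their proof combines two single-arm estimates with a long combinatorial argument. It filters actions by their gaps, then divides them into logarithmically many classes according to the order statistics of their means. In each class it decomposes the indicator of playing an action, sorts all actions containing a given arm, and sums by parts. The two ranges of $k$ require separate calculations. We show that this combinatorial argument can be dropped.

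### 1.1 Our results

We reprove the main theorem of [13] for the same algorithm, the same parameters and the same instances, including those with correlated arms. The only outside results used are Hoeffding's lemma and Ville's inequality. Table 1 compares the bounds.

| Algorithm and analysis | $k\le m/2$ | $k>m/2$ |
|---|---|---|
| HYBRID [14] | $O(\sqrt{kmT})$ | $O\big((m-k)\sqrt{T\log\frac m{m-k}}\big)$ |
| CMOSS [13] | $O((\log k)\sqrt{kmT})$ | $O((m-k)\sqrt{\log k\log(m-k)T})$ |
| CMOSS, original parameter (Theorem 1) | $24(\log k)\sqrt{kmT}$ | $24(m-k)\sqrt{\log k\log(m-k)T}$ |
| CMOSS, retuned (Theorem 1) | $24\sqrt{k(m-k)T}$ | $24(m-k)\sqrt{T\log\frac k{m-k}}$ |

*Table 1: Expected regret under semi-bandit feedback.*

The proof has three steps.

1. **Splitting the gap.** The gap of the chosen action is at most the sum of the index errors of the arms that were wrongly included or wrongly omitted.
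2. **Counting large errors.** Two single-arm estimates bound the expected number of errors larger than $x$.
3. **Integrating.** The regret is at most the integral of this count over $x$.

### 1.2 Related work

**Multi-Armed Bandits (MAB).** The closest earlier argument is the analysis of Thompson sampling by Bubeck and Liu [3]. Following Russo and Van Roy [11], they split the regret into an underestimate of the best arm and an overestimate of the played arm. They then integrate the deviations of the MOSS index. Garivier, Hadiji, Ménard and Stoltz [5] give a streamlined proof of this kind for MOSS itself, and Liu, Li, Shi and Ying [9] use the method for online dispatching. We follow the same plan.

Our single-arm estimates are also known up to constants, and we prove them in full. Lemma 1 is the usual peeling estimate for MOSS ([1], [8, Chapter 9]), which [13] uses too. We shorten its proof by using a maximal inequality for averages, as Ménard and Garivier [10] do. Lemma 2 is a version of Step 3 in the proof of [3, Theorem 1].

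**Stochastic Combinatorial Multi-Armed Bandits (CMAB).** Cancelling the arms shared by the played and optimal actions is standard [7, 13]. The orders in the last row of Table 1 were already attained by HYBRID, the regularized-leader algorithm of Zimmert, Luo and Wei [14]. They are also the orders of the lower bounds quoted in [13].

We know of no proof of the CMOSS theorem other than that in [13]. Our contribution is to apply the method of [3] to the arms left after cancellation, with a cutoff that depends on how many can be left. This replaces the classification of actions and treats all $k$ at once.

## 2 Preliminaries

There are $m$ arms. The reward vectors $X^{(1)},X^{(2)},\ldots\in[0,1]^m$ are independent and identically distributed. Coordinate $i$ has law $D_i$ and mean $\mu_i$, and the coordinates of one vector may be arbitrarily dependent.

In round $t$, the player uses past observations to choose a set $A_t$ of at most $k$ arms. Under semi-bandit feedback, the player then sees $X_i^{(t)}$ for each $i\in A_t$. The value of a set is $r(A,\mu)=\sum_{i\in A}\mu_i$. Fix a set $A^*$ of $k$ arms with the largest means, and put
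$$
\Delta_A=r(A^*,\mu)-r(A,\mu),\qquad R(T)=\sum_{t=1}^T\Delta_{A_t}.
$$
We assume $1\le k<m$, since for $k=m$ the algorithm plays every arm and has no regret.

**Notations.** We write $\ln^+x=\max\{0,\ln x\}$ and $\log x=\max\{1,\log_2x\}$. The second convention is needed to read the bounds of [13] when $k=1$ or $m-k=1$, and otherwise leaves them unchanged. Set
$$
d=\min\{k,\,m-k\}.
$$

Let $T_{i,t}$ be the number of observations of arm $i$ in the first $t$ rounds, and let $\hat\mu_i(s)$ be the average of its first $s$ observations. To define this for every $s$, imagine that all arms are revealed in every round after $T$. Whether arm $i$ is observed in round $t$ is decided before $X^{(t)}$ is drawn, so its successive observations are independent with law $D_i$.

## 3 CMOSS Algorithm and Its Regret Analysis

Section 3.1 recalls the algorithm and states the theorem. Section 3.2 proves it, and Section 3.3 treats cascading feedback.

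### 3.1 The CMOSS algorithm

Given $\delta>0$, define the radius and the index after $s\ge1$ observations by
$$
\rho(s)=\sqrt{\frac1s\ln^+\frac1{\delta s}},\qquad U_i(s)=\min\{1,\ \hat\mu_i(s)+\rho(s)\}.
$$
An arm that has not been observed has index $U_i(0)=1$.

> **Algorithm 1: CMOSS [13].** Input: $m$, $k$, $\delta$. In each round $t$:
> 1. Set $\bar\mu_{i,t}=U_i(T_{i,t-1})$ for every arm $i$.
> 2. Play a set $A_t$ of $k$ arms with the largest values $\bar\mu_{i,t}$, breaking ties arbitrarily.
> 3. Update the counts and averages of the observed arms.

**Theorem 1.** *Let $B_*=\sqrt{d(m-k)T\log(k/d)}$. For every semi-bandit instance, every $T\ge1$ and every $B>0$, CMOSS with $\delta=(B/(kT))^2$ satisfies*
$$
\mathbb E[R(T)]\le 4B+\frac{20B_*^2}{B}.
$$
*In particular, $\mathbb E[R(T)]\le24B$ whenever $B\ge B_*$.*

The main theorem of [13] consists of two choices of $B$.

- If $k\le m/2$, then $B_*=\sqrt{k(m-k)T}$. Take $B=(\log k)\sqrt{kmT}\ge B_*$, which gives $\delta=\frac{m(\log k)^2}{kT}$.
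- If $k>m/2$, then $B_*=(m-k)\sqrt{T\log\frac{k}{m-k}}$. Take $B=(m-k)\sqrt{\log k\log(m-k)\,T}\ge B_*$, which gives $\delta=\frac{(m-k)^2\log k\log(m-k)}{k^2T}$.

These are exactly the parameters used in [13]. Taking $B=B_*$ instead gives the last row of Table 1.

### 3.2 Regret analysis for semi-bandit feedback

We use two facts about a single arm, both proved in Appendix A.1. Its index is unlikely ever to be much too low, and it is much too high for only a few sample sizes.

**Lemma 1 (Underestimates).** *For every arm $i$ and every $x>0$,*
$$
\Pr\big[\exists s\ge0:\ U_i(s)<\mu_i-x\big]\le\frac{2\delta}{x^2}.
$$

**Lemma 2 (Overestimates).** *For every arm $i$ and every $x\ge\sqrt\delta$,*
$$
\mathbb E\big[\#\{s\ge0:\ U_i(s)>\mu_i+x\}\big]\le\frac{4\,(1+\ln(x^2/\delta))}{x^2}.
$$

**Proof of Theorem 1.**

*Splitting the gap.* The total index of $A_t$ is at least that of $A^*$. After cancelling their common arms, this gives
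$$
\Delta_{A_t}\le\sum_{j\in A^*\setminus A_t}(\mu_j-\bar\mu_{j,t})+\sum_{i\in A_t\setminus A^*}(\bar\mu_{i,t}-\mu_i).\tag{1}
$$
Call each summand an *error*. Let $N(x)$ be the number of errors larger than $x$ over all $T$ rounds. Each sum in (1) has at most $d$ terms, and every real $y$ satisfies $y\le\int_0^\infty\mathbf 1\{y>x\}\,\mathrm dx$. Hence
$$
N(x)\le2dT,\qquad R(T)\le\int_0^\infty N(x)\,\mathrm dx.\tag{2}
$$

*Counting large errors.* Each of the $k$ arms in $A^*$ contributes at most $T$ to $N(x)$, and contributes nothing outside the event in Lemma 1. Each of the other $m-k$ arms contributes only when it is played. Its sample size increases with every play, so its contribution is at most the count in Lemma 2. Thus, for $x\ge\sqrt\delta$,
$$
\mathbb E[N(x)]\le\frac{2kT\delta}{x^2}+4(m-k)\,\frac{1+\ln(x^2/\delta)}{x^2}.\tag{3}
$$

*Integrating.* Put $\varepsilon=B/(dT)=(k/d)\sqrt\delta$, so that $\varepsilon\ge\sqrt\delta$. In (2), use $N(x)\le2dT$ below $\varepsilon$ and use (3) above it. The last fraction in (3) has antiderivative $-(3+\ln(x^2/\delta))/x$, so
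$$
\mathbb E[R(T)]\le2dT\varepsilon+\frac{2kT\delta}{\varepsilon}+\frac{4(m-k)\,(3+2\ln(k/d))}{\varepsilon}.
$$
The first term equals $2B$. The second equals $2Bd/k\le2B$. The third is at most $20B_*^2/B$, because $3+2\ln(k/d)\le5\log(k/d)$. ∎

### 3.3 Extension to cascading feedback

In the cascading model, the arms are independent Bernoulli variables and an action is a list of $k$ arms. The arms of $A_t$ are revealed in an order fixed before the round's outcomes are drawn. There are two forms of the model.

- In the disjunctive form, observation stops at the first $1$, and $r(A,\mu)=1-\prod_{i\in A}(1-\mu_i)$.
- In the conjunctive form, observation stops at the first $0$, and $r(A,\mu)=\prod_{i\in A}\mu_i$.

Let $p^*>0$ be a lower bound, over all lists, on the probability that the whole list is observed.

**Theorem 2.** *Under cascading feedback, for every $B>0$, CMOSS with $\delta=(B/(kT))^2$ satisfies*
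$$
\mathbb E[R(T)]\le4B+\frac{20B_*^2}{p^*B}.
$$

The proof is in Appendix A.2. For the two original choices of $B$, the bound is at most $24B/p^*$, which recovers Theorem 2 of [13]. The choice $B=B_*/\sqrt{p^*}$ gives $24B_*/\sqrt{p^*}$.

## 4 Conclusion and Future Work

The regret bounds for CMOSS follow from two single-arm estimates and one integral. The only combinatorial fact needed is that two $k$-subsets of the $m$ arms differ in at most $2\min\{k,m-k\}$ arms. The calculation also shows that retuning $\delta$ removes the logarithmic gap between CMOSS and HYBRID. As in [13], the parameter depends on $T$. A natural next step is to combine this count with the anytime indices of [5].

## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[2] P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 2002.

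[3] S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson Sampling. *NIPS*, 2013. arXiv:1304.5758.

[4] W. Chen, Y. Wang and Y. Yuan. Combinatorial multi-armed bandit: general framework, results and applications. *ICML*, 2013.

[5] A. Garivier, H. Hadiji, P. Ménard and G. Stoltz. KL-UCB-Switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR* 23, 2022. arXiv:1805.05071.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

[7] B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015. arXiv:1410.0949.

[8] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[9] X. Liu, B. Li, P. Shi and L. Ying. POND: Pessimistic-Optimistic oNline Dispatching. arXiv:2010.09995, 2020.

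[10] P. Ménard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*, 2017.

[11] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39, 2014.

[12] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[13] Z. Ye, R. Wang, X. Liu and S. Li. Near-optimal regret for efficient stochastic combinatorial semi-bandits. arXiv:2508.06247, 2025.

[14] J. Zimmert, H. Luo and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*, 2019. arXiv:1901.08779.

## A Technical Proofs of Section 3

### A.1 Proofs of Section 3.2

Fix an arm and drop its subscript. We use Hoeffding's inequality in the following maximal form. For $y>0$, any integer $n\ge1$ and either fixed sign,
$$
\Pr\big[\exists s\ge n:\ \pm(\hat\mu(s)-\mu)\ge y\big]\le e^{-2ny^2}.\tag{4}
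$$

To check this, recall Hoeffding's lemma [6]: if $Y\in[0,1]$ has mean $\mu$, then $\mathbb E e^{\lambda(Y-\mu)}\le e^{\lambda^2/8}$ for every real $\lambda$. Hence $M_s=\exp(\pm4ys(\hat\mu(s)-\mu)-2sy^2)$, with $M_0=1$, is a nonnegative supermartingale. Ville's inequality [12] says that such a process ever reaches a level $c>0$ with probability at most $1/c$. On the event in (4), it reaches $e^{2ny^2}$.

**Proof of Lemma 1.** If $U(s)<\mu-x$, then $U(s)<1$, so $s\ge1$ and $\hat\mu(s)<\mu-x-\rho(s)$. Cover the positive integers by the intervals $[n/2,n]$ with $n=2,4,8,\ldots$. On each interval $\rho(s)\ge\rho(n)$, and the definition of $\rho$ gives $e^{-n\rho(n)^2}\le\delta n$. Applying (4) from time $n/2$ with $y=x+\rho(n)$, we bound the probability by
$$
\sum_{n=2,4,8,\ldots}e^{-n(x+\rho(n))^2}\ \le\ \delta\sum_{n=2,4,8,\ldots}ne^{-nx^2}\ \le\ 2\delta\int_0^\infty e^{-ux^2}\,\mathrm du\ =\ \frac{2\delta}{x^2}.
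$$
The second inequality uses $ne^{-nx^2}\le2\int_{n/2}^ne^{-ux^2}\,\mathrm du$. ∎

**Proof of Lemma 2.** Since $U(s)\le1$, we may assume $x\le1$. Put $s_0=(1+4\ln(x^2/\delta))/x^2$. If $s\ge s_0$, then $s\ge1/x^2$, and so
$$
\rho(s)^2\le\frac{\ln(x^2/\delta)}{s}\le\frac{x^2}{4}.
$$
For such $s$, the event $U(s)>\mu+x$ forces $\hat\mu(s)>\mu+x/2$. By (4), this has probability at most $e^{-sx^2/2}$. At most $s_0+1$ nonnegative integers lie below $s_0$, so the expected count is at most
$$
s_0+1+\sum_{s\ge1}e^{-sx^2/2}\ \le\ s_0+\frac1{x^2}+\frac2{x^2}\ =\ \frac{4\,(1+\ln(x^2/\delta))}{x^2}.\qquad∎
$$

### A.2 Proofs of Section 3.3

**Proof of Theorem 2.** Whether arm $i$ is observed in round $t$ depends only on the past, the chosen list and the other arms' outcomes. These are jointly independent of $X_i^{(t)}$. The observations of arm $i$ are therefore still independent with law $D_i$, and both lemmas apply.

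Turn $A_t$ into $A^*$ by replacing one arm $i\in A_t\setminus A^*$ at a time with an arm $j\in A^*\setminus A_t$. We have $\mu_j\ge\mu_i$, and both reward functions have partial derivatives in $[0,1]$. Each replacement therefore increases the reward by at most $\mu_j-\mu_i$. Thus $\Delta_{A_t}\le\sum_{j\in A^*}\mu_j-\sum_{i\in A_t}\mu_i$, and (1) and (2) remain valid.

The count for the arms in $A^*$ is unchanged. For $i\notin A^*$, let $E_t$ be the event that $i\in A_t$ and $\bar\mu_{i,t}>\mu_i+x$. This event is determined before the outcomes of round $t$, so
$$
p^*\sum_{t=1}^T\Pr[E_t]\ \le\ \sum_{t=1}^T\Pr[E_t\text{ and }i\text{ is observed in round }t]\ \le\ \mathbb E\big[\#\{s\ge0:U_i(s)>\mu_i+x\}\big].
$$
Hence (3) holds with its second term divided by $p^*$, and the same integration proves the theorem. ∎
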